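# A Short Convergence Proof for Option-Option Model Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Option-option model iteration (Silver and Ciosek, 2012) builds option models for several subgoals at once, composing each from the unfinished models of the others. We give a short proof that it converges to hierarchically optimal option models. The proof rests on one inequality, which survives composition regardless of the subgoal that a model was built for. Applied to the given subgoal, the inequality traps the algorithm between ordinary value iteration and its limit. Applied to other subgoals, it also identifies the limiting state probabilities. Two examples show how the theorem must be read: termination has to be decided in the state of arrival, and when several models are optimal, convergence is to the set of them.

## 1 Introduction

A planner can save many steps by reasoning about whole courses of action. In a Markov decision process (MDP), such a course of action is an *option*, and its reward and outcome are summarised by an *option model* (Sutton, 1995; Sutton et al., 1999). With a fixed set of option models, planning is a form of value iteration and converges by contraction.

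However, in *option-option model iteration* (OOMI), the models are not fixed. The algorithm keeps one model per subgoal and rebuilds each of them from all the others. Its planning operators therefore change at every iteration, and the subgoals are coupled. The main theorem of Silver and Ciosek (2012) is that every model nevertheless converges to a hierarchically optimal one, and that the model for the overall goal converges to the hierarchically optimal policy model.

In this paper we prove the theorem without analysing the coupling. Keeping only the base options in the maximisation gives a lower bound, which is ordinary value iteration. An inequality that every model satisfies gives the matching upper bound. Convergence of the subgoal values then takes a few lines, and needs neither a hierarchy among the subgoals nor an interpretation of the iterates as options. A separating hyperplane extends the result from values to complete models.

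The ingredients have several precedents. First, Precup and Sutton (1997) and Precup et al. (1998), building on Sutton (1995), observed that a model is harmless in planning if it promises no more than the optimal value function. Our inequality adapts this idea to subgoals with optimal termination. Second, trapping an algorithm between value iteration and the optimum is the classical argument for modified policy iteration (Puterman, 1994, Section 6.5); Mann et al. (2015) likewise exploit pessimistic initial values when planning with options. Third, our Lemma 3 is the standard occupation measure argument (Derman, 1970; Altman, 1999), written out for options. Finally, the termination rule that we analyse is made explicit by Ciosek and Silver (2015), and a similar rule is used by Sutton et al. (2022).

The original proof is in a supplement to Silver and Ciosek (2012), to which Ciosek and Silver (2015) also defer. We know of no other proof. We have not been able to consult that supplement, so we cannot compare the two arguments line by line or exclude overlap. No result of either paper is used here.

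We illustrate the limits of the theorem on two small MDPs. In the first, the update as literally printed in 2012 converges to a suboptimal value. We therefore also determine exactly when that version is correct. In the second, the models oscillate between two optimal limits under every tie-breaking rule. All proofs are given in full after the references.

## 2 Background

We consider an MDP with $n$ states, finitely many actions and discount factor $0\le\gamma<1$. Inequalities and maxima between vectors are componentwise, $u\vee v$ is the maximum of $u$ and $v$, and $\|\cdot\|$ is the maximum norm.

An option follows a policy for at least one step, until its termination condition stops it. Its model records the expected discounted reward $R_s$ from each state $s$, and the discounted probability $P_{st}$ of stopping in state $t$. The rows of $P$ therefore sum to at most $\gamma$.

As in Silver and Ciosek (2012), we fix a vector $V^-$ that lies strictly below the value function of every stationary policy. In a finite discounted MDP, some deterministic stationary policy is optimal among all randomised history-dependent policies (Puterman, 1994, Theorem 6.2.10). Applying this to the negated rewards shows that $V^-$ lies strictly below the values of history-dependent policies too.

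## 3 Models

A *model* is a pair $M=(R,P)$, where $R\in\mathbb R^n$ and $P$ is a nonnegative $n\times n$ matrix with row sums at most 1. It acts on value vectors by

$$Mv=R+Pv .$$

This map is monotone: $u\le v$ implies $Mu\le Mv$. Models compose as maps, $(MN)v=M(Nv)$, which is matrix multiplication in the homogeneous coordinates of Sutton (1995). *Row* $s$ of $M$ is $x=[r\mid p]=[R_s\mid P_{s\cdot}]$, and we write $xv=r+pv$. The identity model is $I$, and the *true value model* is $G^-=(V^-,0)$.

### 3.1 Hierarchical Option Models

We are given a finite, nonempty *base set* $\Omega$ of option models. A *hierarchical policy* $\pi$ chooses $O\in\Omega$ in state $s$ with probability $\pi(s,O)$. Let $E_\pi$ be the model whose row $s$ is the corresponding average of the rows $s$ of the base models.

For a termination condition $\beta\in[0,1]^n$, let $E_\beta(M)$ be the model whose row $t$ mixes row $t$ of $I$, with weight $\beta(t)$, and row $t$ of $M$, with weight $1-\beta(t)$. Thus

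$$E_\beta(M)\,v=\beta v+(1-\beta)\,Mv ,$$

with products taken componentwise.

The *hierarchical option* $\langle\pi,\beta\rangle$ runs a base option chosen by $\pi$. On arriving in state $t$ it stops with probability $\beta(t)$, and otherwise repeats. Conditioning on the first base option shows that its model satisfies

$$O_{\pi,\beta}=E_\pi\,E_\beta(O_{\pi,\beta}). \tag{1}$$

### 3.2 Optimal Option Models

A *subgoal* is any vector $G\in\mathbb R^n$ of values received on termination. Following Silver and Ciosek (2012, Sections 3.4 and 4.4), optimality is defined row by row. A model is *hierarchically optimal* for $G$ if, for each state $s$, its row $s$ is row $s$ of some $O_{\pi,\beta}$ that maximises $(O_{\pi,\beta}G)(s)$.

## 4 Model Equations

We now describe the optimal subgoal values, the inequality that will keep the algorithm below them, and the set of rows that options can produce.

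### 4.1 Subgoal Values

Define two operators on value vectors,

$$Tv=\max_{O\in\Omega}Ov,\qquad F_G\,v=T(G\vee v).$$

Both are monotone $\gamma$-contractions. Let $V^*$ be the fixed point of $T$, and let $W_G$ be the fixed point of $F_G$.

**Lemma 1.** *For every subgoal $G$ and all $\pi,\beta$, we have $O_{\pi,\beta}G\le W_G$, with equality for some deterministic $\pi,\beta$. The vector $V^*$ is the best value function of a hierarchical policy, and $V^-<V^*\le W_G$.*

The *hierarchically optimal policy model* is therefore $(V^*,0)$.

### 4.2 Safe Models

For any subgoal $H$, we call a model $M$ *$H$-safe* if

$$M\,(H\vee W_H)\le W_H. \tag{2}$$

Informally, running $M$ and then optimally stopping or continuing must not promise more than the optimum. By monotonicity, (2) implies $MH\le W_H$. The reason to work with the stronger inequality is that it is preserved by composition.

**Lemma 2.** *For every $H$, the base models and $G^-$ are $H$-safe. If $O$ and $M$ are $H$-safe, then so is $O\,E_\beta(M)$, for every $\beta$.*

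### 4.3 Mixtures of Options

The last lemma is needed only for the limiting state probabilities. Convergence of the values does not use it.

**Lemma 3.** *For each state $s$, the rows $s$ of the models $O_{\pi,\beta}$ form a convex set.*

## 5 Option-Option Model Iteration

OOMI is given subgoals $G_1,\dots,G_m$ and starts from $M_g^0=G^-$ for every $g$. For each state $s$, it sets row $s$ of $M_g^{k+1}$ to row $s$ of a candidate

$$O\,E_\beta(M_g^k),\qquad O\in\Omega\cup\{M_1^k,\dots,M_m^k\},\quad \beta\in\{0,1\}^n, \tag{3}$$

that maximises $\big(O\,E_\beta(M_g^k)\,G_g\big)(s)$. Ties may be broken arbitrarily. This includes the update of Ciosek and Silver (2015, Equations 7 and 8).

**Theorem.** *Fix any $g$, and write $G=G_g$ and $M^k=M^k_g$.*

*(a) The subgoal values converge to the hierarchical optimum: in every state,*

$$0\le W_G-M^kG\le\gamma^k\,\|W_G-V^-\|.$$

*(b) The sequence $M^k$ is bounded, and each of its limit points is a hierarchically optimal option model for $G$. Hence its distance from the set of these models tends to zero. If there is only one such model, $M^k$ converges to it.*

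*(c) If $G=V^-$, then $M^k$ converges to the hierarchically optimal policy model $(V^*,0)$.*

Equation 22 of Silver and Ciosek (2012), read literally, offers only the candidates $O$ and $OM_g^k$. This is (3) with $\beta\equiv1$ or $\beta\equiv0$, so the decision to stop is taken before the outcome of $O$ is known. We call this the *restricted update*. The same method covers it.

**Proposition.** *Under the restricted update, $M^kG$ converges to the fixed point $W'_G$ of the contraction $v\mapsto TG\vee Tv$. The conclusions of the theorem hold for $G$ if and only if $W'_G=W_G$. This equality holds for $G=V^-$ in every MDP. It holds for all $G$ if each base option has at most one possible outcome from each state.*

## 6 Examples

Both examples have zero rewards, $\gamma=\frac12$, a single subgoal, and the primitive actions as base set.

**Termination must depend on the state of arrival.** Take two states and one action, which moves to a uniformly random state. Let $G=(1,0)$. Then $Tv$ equals $(v_1+v_2)/4$ in both states, so $W_G\equiv\frac13$ and $W'_G\equiv\frac14$. The restricted update is therefore suboptimal here.

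**The matrices need not converge.** Take five states $s,u_1,u_2,d_1,d_2$ and two actions. From $s$, action $i$ leads to $u_i$ or $d_i$ with equal probability. Both actions exchange $u_1$ with $u_2$, and fix $d_1$ and $d_2$. Let $G$ be $1$ at $d_1,d_2$ and $-4$ elsewhere. Let $V^-$ be $-3$ at $u_2$ and $-2$ elsewhere. Write $v_k=M^kG$.

By induction, row $u_i$ of $M^k$ is $[v_k(u_i)\mid0]$, and $v_{k+1}(u_i)=v_k(u_{3-i})/2$. Indeed, acting and continuing yields at least $-\frac32\,2^{-k}$, while stopping yields $-2$ and the old row yields at most $-2\cdot2^{-k}$. The larger of $v_k(u_1)$ and $v_k(u_2)$ is thus $-2^{1-k}$, and its location alternates with $k$.

On arrival it is strictly best to continue at $u_i$, and to stop at $d_i$, since $v_k(d_i)\le W_G(d_i)=\frac12$. From $s$, action $i$ therefore yields $(1+v_k(u_i))/4$, and the better action yields $(1-2^{1-k})/4$. This increases strictly with $k$ and exceeds $v_0(s)$. Candidates that begin with $M^k$ yield at most $v_k(s)$, because by induction row $s$ of $M^k$ has no mass outside $d_1,d_2$.

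The maximising row at $s$ is therefore unique, and it places mass $\frac14$ on $d_1$ and on $d_2$ alternately. So part (b) cannot be strengthened to convergence of the matrices, whatever rule is used for ties.

## 7 Conclusion

The convergence of OOMI follows from two facts. The base options alone guarantee the progress of value iteration, and no composition of safe models can overshoot. Safety holds for all subgoals at once, so sharing models between subgoals needs no separate argument, and the same inequality constrains the limiting state probabilities. Our bound is the rate of value iteration. It does not account for the much faster convergence that Silver and Ciosek (2012) observed with well-chosen subgoals.

## References

Altman, E. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

Ciosek, K. and Silver, D. Value iteration with options and state aggregation. arXiv:1501.03959, 2015.

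Derman, C. *Finite State Markovian Decision Processes*. Academic Press, 1970.

Mann, T., Mannor, S., and Precup, D. Approximate value iteration with temporally extended actions. *Journal of Artificial Intelligence Research*, 53:375–438, 2015.

Precup, D. and Sutton, R. Multi-time models for temporally abstract planning. In *Advances in Neural Information Processing Systems 10*, 1997.

Precup, D., Sutton, R., and Singh, S. Theoretical results on reinforcement learning with temporally abstract options. In *10th European Conference on Machine Learning*, 1998.

Puterman, M. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

Silver, D. and Ciosek, K. Compositional planning using optimal option models. In *29th International Conference on Machine Learning*, 2012. arXiv:1206.6473.

Sutton, R. TD models: Modeling the world at a mixture of time scales. In *12th International Conference on Machine Learning*, 1995.

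Sutton, R., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

Sutton, R., Machado, M., Holland, G., Szepesvari, D., Timbers, F., Tanner, B., and White, A. Reward-respecting subtasks for model-based reinforcement learning. arXiv:2202.03466, 2022.

## Supplementary Material

### A Convergence of Values

**Proof of Lemma 1.** By (1), the vector $v=O_{\pi,\beta}G$ solves

$$v=E_\pi\big(\beta G+(1-\beta)v\big). \tag{4}$$

The right side is at most $F_Gv$, so $v\le F_G^kv\to W_G$.

For equality, let $\beta$ be the indicator of $G\ge W_G$, and let $\pi$ attain the maximum in $T(G\vee W_G)$ in each state. Then $W_G$ solves (4). The right side of (4) is a contraction in $v$, so $W_G=O_{\pi,\beta}G$.

The same argument, with $\beta\equiv0$ and $T$ in place of $F_G$, shows that $V^*$ is the best value function of a hierarchical policy. Such a policy is a hierarchical option that never stops, so $V^*\le W_G$. It is also a history-dependent policy of the MDP, so $V^-<V^*$ by Section 2. ∎

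**Proof of Lemma 2.** Put $U=H\vee W_H$. A base model satisfies $OU\le TU=W_H$, and $G^-U=V^-\le W_H$.

If $M$ is $H$-safe, then $MU\le W_H\le U$, and so $E_\beta(M)U\le U$. If $O$ is also $H$-safe, then

$$O\,E_\beta(M)\,U\le OU\le W_H. \qquad ∎$$

**Proof of Theorem (a).** Safety is a condition on each row separately. By Lemma 2 and induction on $k$, all iterates for all subgoals are therefore $H$-safe for every $H$. In particular,

$$M^kH\le W_H\qquad\text{for all }H\in\mathbb R^n. \tag{5}$$

Put $v_k=M^kG$, so that $v_0=V^-$. The candidates in (3) include those where $O\in\Omega$ and $\beta$ is the indicator of $G\ge v_k$. Hence $v_{k+1}\ge T(G\vee v_k)=F_Gv_k$. Together with (5), this gives

$$F_G^k\,V^-\le v_k\le W_G .$$

The left side is within $\gamma^k\|W_G-V^-\|$ of $W_G$, by contraction. ∎

### B Convergence of Models

**Proof of Lemma 3.** Start $\langle\pi,\beta\rangle$ in $s$. Let $N(t,O)$ be the expected discounted number of times that base option $O=(R^O,P^O)$ is started in state $t$. The discounted number of arrivals $a(t)$, and the option's row $[r\mid p]$, satisfy

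$$a(t)=\sum_{u,O}N(u,O)P^O_{ut},\qquad r=\sum_{t,O}N(t,O)R^O_t, \tag{6}$$

$$N(t,O)=\pi(t,O)\big(\mathbf 1_{t=s}+(1-\beta(t))\,a(t)\big),\qquad p(t)=\beta(t)\,a(t). \tag{7}$$

Given $\pi,\beta$, these equations have only one solution, because substituting for $a$ makes the equation for $N$ a $\gamma$-contraction in $\ell_1$. They imply

$$N\ge0,\qquad 0\le p\le a,\qquad \sum_ON(t,O)=\mathbf 1_{t=s}+a(t)-p(t). \tag{8}$$

Conversely, take any solution of (6) and (8). Set $\beta(t)=p(t)/a(t)$ and $\pi(t,O)=N(t,O)/\sum_{O'}N(t,O')$, with arbitrary choices where a denominator is zero. Then (7) holds, so $[r\mid p]$ is row $s$ of $O_{\pi,\beta}$.

The rows in question are thus the projection of the set defined by the linear constraints (6) and (8), and this is convex. ∎

**Proof of Theorem (b).** Write $M^k=(R^k,P^k)$. The matrices $P^k$ are substochastic, and $R^k=v_k-P^kG$, so the sequence is bounded.

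Let $x=[r\mid p]$ be row $s$ of a limit point. By (5) and part (a),

$$xH\le W_H(s)\ \text{ for all }H,\qquad xG=W_G(s). \tag{9}$$

Let $K$ be the convex hull of the finitely many rows $s$ of deterministic hierarchical options. By Lemma 1, $\max_{y\in K}yH=W_H(s)$ for every $H$.

Suppose that $x\notin K$. A separating hyperplane gives $\lambda\in\mathbb R$ and $D\in\mathbb R^n$ such that

$$\lambda r+pD>\lambda r'+p'D\qquad\text{for all }[r'\mid p']\in K .$$

By (9), we also have $r+pG\ge r'+p'G$ on $K$. Choose $c>|\lambda|$, add $c$ times this inequality to the displayed one, and divide by $\lambda+c$. For the subgoal $H=(D+cG)/(\lambda+c)$, we obtain $xH>\max_{y\in K}yH=W_H(s)$. This contradicts (9).

Hence $x\in K$. By Lemma 3, $x$ is row $s$ of a hierarchical option model, and it is a maximising row because $xG=W_G(s)$. The remaining statements hold for any bounded sequence whose limit points all lie in a given set. ∎

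**Proof of Theorem (c).** Since $G=V^-<V^*$, we have $F_GV^*=TV^*=V^*$, and so $W_G=V^*$. Now $G$-safety reads $M^kV^*\le V^*$, which gives

$$0\le P^k(V^*-V^-)=M^kV^*-v_k\le V^*-v_k\to0 .$$

Every component of $V^*-V^-$ is positive, so $P^k\to0$. Then $R^k=v_k-P^kV^-\to V^*$. ∎

### C The Restricted Update

**Proof of the Proposition.** Write $W'=W'_G$, and replace safety by the condition

$$MG\le W'\quad\text{and}\quad MW'\le W'.$$

Base models satisfy it, because $W'=TG\vee TW'$. So does $G^-$, because $TW'\le W'$ implies $V^-<V^*\le W'$. If $O$ and $M$ satisfy it, then $OMG$ and $OMW'$ are both at most $OW'\le W'$. The condition is rowwise, so all iterates for all subgoals satisfy it, and $v_k\le W'$.

The candidates with $O\in\Omega$ give $v_{k+1}\ge TG\vee Tv_k$. The sandwich of part (a) now yields $0\le W'-v_k\le\gamma^k\|W'-V^-\|$.

If $W'\ne W_G$, then (a) fails. If $W'=W_G$, then (a) holds. The proofs of (b) and (c) use only (a) and the safety of the iterates, which Lemma 2 also provides for the restricted update.

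For $G=V^-$, we have $TV^-\vee TV^*=V^*$, so $W'=V^*=W_G$. Finally, if every row of every base transition matrix has at most one nonzero entry, then $O(G\vee v)=OG\vee Ov$ for all $O\in\Omega$. The two contractions then coincide, and so do their fixed points. ∎
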